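\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\op}{\mathrm{op}}

\title{Neural Collapse Gives Way to the Regular Polygon at Logarithmic Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the deep linear unconstrained feature model (UFM) with cross-entropy loss, low-rank bias generally prevents neural collapse from being optimal. Garrod and Keating showed that the global minimizers approach rank two as the depth $L$ tends to infinity. We determine them exactly at finite depth. For $K\ge3$ classes and polynomially small weight decay, every global minimizer places the classes at the vertices of a regular $K$-gon once $L\ge 2\log K/\log(3/2)+O(1)$. This threshold is sharp up to the additive constant. It is one of a sequence of explicit thresholds, between which the optimal rank is exactly $3,4,5,\dots$. The same results hold for the max-margin problem, where the polygon had been identified only at infinite depth and under three structural assumptions. The main ingredient is a sharp inequality between the margin of a rank-two classifier and the product of its singular values.
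\end{abstract}

\section{Introduction}

Neural collapse (NC) is the tendency of a trained classifier to map each class to a single point, with these points forming a regular simplex \cite{papyan}. The unconstrained feature model (UFM) \cite{mixon}, in which the features are free variables, accounts for this: with one weight layer, its nonzero global minimizers are collapsed \cite{zhu}. With more layers, weight decay also penalizes rank. Deep neural collapse (DNC) is then generally suboptimal, both for squared error with ReLU layers \cite{sukenik} and for cross-entropy (CE) \cite{GK}. What is optimal instead?

Two partial answers are known for CE loss with $L$ linear layers and weight decay $\lambda_L$. Garrod and Keating \cite[Theorem 3]{GK} fix the number of classes $K$ and let $L\to\infty$. If $L\lambda_L\to0$, all but at most two singular values of the normalized optimal logit matrix decay exponentially. If $L\lambda_L\to\infty$, the logit matrix itself decays faster than exponentially. Garrod, Keating and Thrampoulidis \cite[Theorem 3.2]{GKT} study the max-margin problem, again as $L\to\infty$. They prove that the regular $K$-gon is optimal among logit matrices that are positive semi-definite, have no within-class variability, and have features of equal norm. They leave finite depth as an open problem.

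We solve this problem, with no structural assumptions, down to the depth at which the polygon stops being optimal. Specifically:

\begin{itemize}
\item For every $r\ge2$ we give a window of depths in which all global minimizers have rank exactly $r$. Consecutive windows are separated by a number of layers that is bounded independently of $K$ (Theorem 1).
\item We prove that, among rank-two logit matrices with a given product of singular values, the regular polygon has the largest margin. In the small-loss regime it also has the smallest CE loss (Theorems 2 and 3).
\item We deduce our main result: the global minimizers are exactly the regular polygons when $L\ge2\log K/\log(3/2)+O(1)$, and this threshold is sharp (Theorem 4). This holds both for the max-margin problem and at positive, polynomially small weight decay.
\item We treat the scaling $\lambda_L\asymp1/L$, which lies between the two regimes of \cite{GK}. A rank-one phase appears there precisely when $K\le19$ (Theorem 5).
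\end{itemize}

\subsection{Related work}

\textbf{Neural collapse}: The closest works are \cite{GK,GKT}, described above, and the idea that depth selects the polygon is due to \cite{GKT}. The polygon arose earlier as the two-dimensional softmax code of Jiang et al.\ \cite{jiang}, in a model where the dimension and the norms are prescribed. Tan et al.\ \cite{tan} compare a cyclic rank-two configuration with the simplex in a study of modular arithmetic. Here the polygon is compared with all logit matrices, and its dimension, symmetry and equal norms are all conclusions.

\textbf{Low-rank bias}: The passage from weight decay to a Schatten quasi-norm is standard \cite{shang,GK}. So is the observation that such a penalty keeps nonzero singular values away from zero \cite{lu}. We combine this observation with a packing bound. Its proof uses Minty's change of variables for monotone sets \cite{minty}, and its exponent is the one in Andrews' theorem on lattice polytopes \cite{andrews}.

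\textbf{Extremal polygons and total positivity}: R\'enyi and Sulanke \cite{renyi} showed that, for given area, affinely regular polygons maximize the product of the areas of the triangles on consecutive vertices. We need a relative of this inequality for second moments, and prove it using a positive parametrization of the Grassmannian of the kind developed by Postnikov \cite{postnikov}. The cyclically symmetric point of the positive Grassmannian was studied by Karp \cite{karp}. Geometric means of minors over cyclic orbits were used by Ogranovich \cite{ogranovich} for an extremal problem on the Grassmannian of $2$-planes.

\section{Background}

There are $K\ge3$ classes with $n\ge1$ samples each, and the width is $d\ge K$. The parameters are the features $H_1\in\mathbb R^{d\times Kn}$, in class order, and the weights $W_1,\dots,W_{L-1}\in\mathbb R^{d\times d}$ and $W_L\in\mathbb R^{K\times d}$. Put $H_{l+1}=W_lH_l$. The logit matrix is $\tilde Z=H_{L+1}$, and $z_{ic}$ is its column for sample $i$ of class $c$. The \emph{deep linear UFM} is the problem
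\begin{equation}\label{eq:ufm}
\min\; g(\tilde Z)+\frac\lambda2\Big(\|H_1\|_F^2+\sum_{l=1}^L\|W_l\|_F^2\Big),\qquad
g(\tilde Z)=\frac1{Kn}\sum_{i,c}\log\sum_{j=1}^K e^{(z_{ic})_j-(z_{ic})_c},
\end{equation}
with $\lambda>0$. The \emph{max-margin problem}, which arises from unregularized training \cite{GKT}, is
\begin{equation}\label{eq:mm}
\min\;\|H_1\|_F^2+\sum_{l=1}^L\|W_l\|_F^2\quad\text{subject to}\quad (z_{ic})_c-(z_{ic})_j\ge1\quad\text{for all }i\text{ and }j\ne c.
\end{equation}
Singular values are written $\sigma_1\ge\sigma_2\ge\cdots$, and logarithms are natural. We set
\[
p=\frac2{L+1},\qquad \mu=\frac{L+1}2\,\lambda\, n^{1/(L+1)},\qquad R(Z)=\sum_i\sigma_i(Z)^p .
\]

\textbf{Definition 1: Margin:} \textit{For $Z\in\mathbb R^{K\times K}$, let $m_{jc}=Z_{cc}-Z_{jc}$ and $m(Z)=\min_{j\ne c}m_{jc}$. We call $Z$ centered if $1_K^TZ=0$. A relabeling of $Z$ is a matrix $PZP^T$, where $P$ is a permutation matrix.}

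DNC corresponds to the simplex $S=I_K-\frac1K1_K1_K^T$, which has margin $1$ and $R(S)=K-1$. Its competitor is the following.

\textbf{Definition 2: The regular polygon:} \textit{Let $\theta=2\pi/K$. The polygon matrix $Y^*\in\mathbb R^{K\times K}$ and the number $\sigma_*$ are}
\[
Y^*_{jc}=\frac{\cos((j-c)\theta)}{1-\cos\theta},\qquad \sigma_*=\frac{K}{4\sin^2(\pi/K)}.
\]

The matrix $Y^*$ is centered and has margin $1$. It is $\sigma_*$ times the orthogonal projector onto the span of the vectors $(\cos c\theta)_c$ and $(\sin c\theta)_c$. We have $\max\{1,K^3/(4\pi^2)\}\le\sigma_*\le K^3/16$.

\section{Global minimizers of the deep unconstrained feature model}

We first reduce both problems to $K\times K$ matrices. In particular, within-class collapse never needs to be assumed. Proofs are given in Appendix A.

\textbf{Lemma 1:} \textit{The logit matrices of the global minimizers of \eqref{eq:ufm} are exactly the matrices $Z\otimes1_n^T$ for which $Z\in\mathbb R^{K\times K}$ minimizes}
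\[F(Z)=g(Z)+\mu R(Z).\]
\textit{The same holds for \eqref{eq:mm}, with $Z$ minimizing $R(Z)$ subject to $m(Z)\ge1$. In both cases $Z$ is centered, and $H_l^TH_l=(\tilde Z^T\tilde Z)^{l/(L+1)}$ for every $l$.}

We call such a matrix $Z$ \emph{optimal}. Optimal matrices exist, since the objectives are coercive.

\subsection{The rank of optimal solutions}

Define $\ell_1=\infty$ and
\[
\ell_r=\frac{4}{r(r-1)\log(1+1/r)}\qquad(r\ge2).
\]
This sequence is decreasing, with $\ell_2=2/\log(3/2)\approx4.93$, $\ell_3\approx2.32$ and $\ell_4\approx1.49$.

\textbf{Theorem 1:} \textit{For every $r\ge2$ there is a constant $C_r$, depending only on $r$, with the following property. Consider either \eqref{eq:mm}, or \eqref{eq:ufm} with $\mu\le K^{-5}$. If}
\[\ell_r\log K+C_r\;\le\;L+1\;\le\;\ell_{r-1}\log K-C_r,\]
\textit{then every optimal matrix has rank exactly $r$.}

The case $r=2$ shows that the exponentially small singular values permitted by \cite[Theorem 3(ii)]{GK} vanish. The constants $\ell_r$ come from a trade-off. Separating $K$ classes with unit margin in dimension $r$ takes singular values of order $K^{(r+1)/(r-1)}$, at a cost of about $rK^{p(r+1)/(r-1)}$. The costs for $r$ and $r+1$ agree when $L+1=\ell_r\log K$.

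\subsection{Rank-two solutions}

A rank-two matrix satisfies $R(Z)\ge2(\sigma_1\sigma_2)^{p/2}$, with equality for the polygon. We can therefore treat all depths at once by bounding the product $\sigma_1\sigma_2$.

\textbf{Theorem 2:} \textit{Let $Y\in\mathbb R^{K\times K}$ be centered, with rank at most two and $m(Y)\ge1$. Then}
\[\sigma_1(Y)\sigma_2(Y)\ge\sigma_*^2,\]
\textit{with equality if and only if $Y$ is a relabeling of $Y^*$.}

The matrix $Y$ need not be symmetric, and its columns may have different lengths. A margin inequality alone would describe \eqref{eq:ufm} only in the limit $\lambda\to0$. The next result gives exact optimality at positive loss.

\textbf{Theorem 3:} \textit{There is an absolute constant $C_1\ge5$ with the following property. Let $Z\in\mathbb R^{K\times K}$ be centered, with rank at most two and $g(Z)\le K^{-C_1}$. Put $t=\sqrt{\sigma_1(Z)\sigma_2(Z)}/\sigma_*$. Then $g(Z)\ge g(tY^*)$, with equality if and only if $Z$ is a relabeling of $tY^*$.}

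\subsection{Optimal structure}

Together, Theorems 1--3 give our main result.

\textbf{Theorem 4:} \textit{There is an absolute constant $C_0$ such that the following holds for all $K\ge3$, $n\ge1$ and $d\ge K$. Consider either \eqref{eq:mm}, or \eqref{eq:ufm} with $\mu\le K^{-C_0}$.}

\textit{(i) If $L+1\ge\frac{2\log K}{\log(3/2)}+C_0$, there is a single $t>0$ such that the optimal matrices are exactly the relabelings of $tY^*$. For \eqref{eq:mm}, $t=1$. At every global minimizer and in every layer, the features equal their class means, and these means are the vertices of a regular $K$-gon centered at the origin.}

\textit{(ii) If $L+1\le\frac{2\log K}{\log(3/2)}-C_0$, every optimal matrix has rank at least three.}

For \eqref{eq:mm}, part (i) removes the limit $L\to\infty$ and all three restrictions from \cite[Theorem 3.2]{GKT}. For \eqref{eq:ufm}, it applies at all large $L$ whenever $K$ and $n$ are fixed and $\lambda_L=o(L^{-1})$. It therefore identifies the minimizers throughout the regime of \cite[Theorem 3(ii)]{GK}.

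\subsection{The impact of regularization}

For fixed $K$ and large depth, we can also describe stronger regularization. Let
\[\gamma_K=\frac1K\log\big(\lfloor K/2\rfloor!\,\lceil K/2\rceil!\big).\]
This turns out to be the infimum of the CE loss over rank-one matrices.

\textbf{Theorem 5:} \textit{Fix $K\ge3$, $n$ and $d\ge K$. Consider \eqref{eq:ufm} with $L\lambda_L/2\to\mu_\infty\in[0,\infty]$. For all sufficiently large $L$:}

\textit{(i) If $\mu_\infty<\min\{\gamma_K,\frac12\log K\}$, every optimal matrix is a positive multiple of a relabeling of $Y^*$.}

\textit{(ii) If $\gamma_K<\mu_\infty<\log K-\gamma_K$, every optimal matrix has rank one.}

\textit{(iii) If $\mu_\infty>\max\{\log K-\gamma_K,\frac12\log K\}$, the only optimal matrix is zero.}

\textit{The interval in (ii) is nonempty if and only if $K\le19$.}

In particular, the rapidly decaying minimizers of \cite[Theorem 3(i)]{GK} are eventually exactly zero.

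\section{Conclusion}

At small weight decay, the low-rank bias of the deep linear UFM is governed by the ratio $L/\log K$. As this ratio grows, the optimal rank falls by one at each of the values $\ell_r$. Beyond the last of them, the optimum is the regular polygon, and further layers change only its scale.

\textbf{Future Work}: For $r\ge3$ we determine the rank but not the geometry. Experiments in \cite{GKT} point to higher-dimensional softmax codes. It would also be interesting to know whether the condition $\mu\le K^{-C_0}$ can be replaced by one that does not depend on $K$.

\textbf{Limitations}: Our results concern linear layers and balanced classes. They describe global minimizers, which gradient descent need not find \cite{GK,GKT}. We do not compute the constants $C_r$, and the proof of Theorem 3 uses compactness for bounded $K$.

\appendix
\section{Deep UFM proofs}

We begin with some facts used throughout. For $Z\in\mathbb R^{K\times K}$,
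\begin{equation}\label{eq:gm}
\tfrac1K\log\big(1+e^{-m(Z)}\big)\le g(Z)\le(K-1)e^{-m(Z)}.
\end{equation}
When $m(Z)\ge0$, the left side is at least $e^{-m(Z)}/(2K)$.

A matrix $wh^T$ with at least three classes has $m\le0$, since some $w_c$ is neither the strict maximum nor the strict minimum of $w$. Also, $|m(Z)-m(Z')|\le\sqrt2\|Z-Z'\|_{\op}$. Taking $Z'$ to be a best rank-one approximation of $Z$ gives
\begin{equation}\label{eq:s2}
\sigma_2(Z)\ge m(Z)/\sqrt2.
\end{equation}

Now let $Z$ minimize $F$. If $\mu\le K^{-A}$ with $A\ge1$, comparison with $(A\log K)S$ gives
\begin{equation}\label{eq:small}
g(Z)\le(K-1)K^{-A}(1+A\log K).
\end{equation}
For any $\mu$, let $P$ be the columnwise softmax of $Z$, and put $\varepsilon=\frac1K\sum_c(1-P_{cc})\in(0,1)$. The gradient $\nabla g=(P-I)/K$ has operator norm at most the sum of its column norms, which is at most $\sqrt2\varepsilon$. Varying one nonzero singular value $\sigma_i$, with its singular vectors $u_i,v_i$ fixed, gives $\mu p\sigma_i^{p-1}=-u_i^T\nabla g\,v_i$. Hence
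\begin{equation}\label{eq:stat}
\mu p\,\sigma_i^{p-1}\le\sqrt2\,\varepsilon,\qquad
\mu pR(Z)=-\langle\nabla g,Z\rangle=\frac1K\sum_{j\ne c}P_{jc}m_{jc}\ge\varepsilon\, m(Z).
\end{equation}

\subsection{Proof of Lemma 1}

Write $W_0=H_1$. For symmetric $A$, replacing $(W_l,W_{l-1})$ by $(W_le^{-sA},e^{sA}W_{l-1})$ preserves $\tilde Z$. Differentiating the squared norms at $s=0$ shows that any minimizer of either problem has $W_l^TW_l=W_{l-1}W_{l-1}^T$. By induction, $H_l^TH_l=(H_1^TH_1)^l$ for $l\le L+1$. This proves the formula for $H_l^TH_l$, and shows that each factor has squared norm $R(\tilde Z)$. Conversely, since $d\ge K$, the singular value decomposition gives every $\tilde Z$ a factorization with these norms. We may thus replace the sum of squared norms by $(L+1)R(\tilde Z)$.

We have $R(\tilde Z)=\tr(\tilde Z\tilde Z^T)^{p/2}$, and $A\mapsto\tr A^{p/2}$ is strictly concave and strictly increasing on positive semi-definite matrices. Let $\tilde Z$ be a minimizer, and let $Z_i=[z_{i1},\dots,z_{iK}]$. Both $g(\tilde Z)$ and $\tilde Z\tilde Z^T$ are the averages over $i$ of the same quantities for $Z_i\otimes1_n^T$. In \eqref{eq:mm}, these matrices are also feasible. Strict concavity therefore forces $nZ_iZ_i^T=\tilde Z\tilde Z^T$ for all $i$.

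Exchanging samples $i$ and $j$ of one class $c$ gives another minimizer with the same $\tilde Z\tilde Z^T$. So $z_{ic}z_{ic}^T=z_{jc}z_{jc}^T$, that is, $z_{jc}=\pm z_{ic}$. Suppose $z_{jc}=-z_{ic}\ne0$. This is infeasible in \eqref{eq:mm}. In \eqref{eq:ufm}, setting both columns to zero strictly decreases $R$ and, by convexity, does not increase $g$. Hence $\tilde Z=Z\otimes1_n^T$, and $R(\tilde Z)=n^{1/(L+1)}R(Z)$.

Finally, $SZ$ has the same margins as $Z$, and $Z^TZ=(SZ)^T(SZ)+\frac1KZ^T1_K1_K^TZ$. Strict monotonicity gives $1_K^TZ=0$. \hfill$\square$

\subsection{Proof of Theorem 1}

Put $\beta_q=(q+1)/(q-1)$.

\textbf{Lemma 2:} \textit{Let $Z$ be optimal for \eqref{eq:mm}, or for \eqref{eq:ufm} with $\mu\le K^{-5}$. Then $m(Z)>0$, and $Y=Z/m(Z)$ satisfies:}

\textit{(a) $R(Y)\le q(A_qK^{\beta_q})^p$ for every $q\ge2$, where $A_q\ge1$ depends only on $q$.}

\textit{(b) Every nonzero singular value $\sigma$ of $Y$ has $\sigma^{1-p}\ge1/(\sqrt2R(Y))$.}

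\textbf{Proof:} Lifting a grid in $\mathbb R^{q-1}$ to a hemisphere gives $K$ unit vectors in $\mathbb R^q$ at mutual distances at least $\eta=\kappa_qK^{-1/(q-1)}$, with $\kappa_q>0$. Let $Y_0$ be $2\eta^{-2}$ times their Gram matrix. It has margin at least $1$, rank at most $q$, and singular values at most $\tr Y_0=2\kappa_q^{-2}K^{\beta_q}$. For (a), it suffices to show $R(Y)\le R(4Y_0)$.

For \eqref{eq:mm} we have $Y=Z$, so this is immediate. Part (b) is trivial if $\sqrt2\sigma\ge1$. Otherwise, delete $\sigma$ from the singular value decomposition and divide by $1-\sqrt2\sigma$. The result is feasible, so
\[R(Y)-\sigma^p\ge(1-\sqrt2\sigma)^pR(Y)\ge(1-\sqrt2\sigma)R(Y),\]
which is (b).

For \eqref{eq:ufm}, the bound \eqref{eq:small} and $1+5\log K\le K^2$ give
\[g(Z)\le\frac{K-1}{K^3}<\frac1{K(K+1)}\le\frac1K\log\Big(1+\frac1K\Big).\]
So $m=m(Z)\ge\log K$ by \eqref{eq:gm}. Then $g(4mY_0)\le Ke^{-4m}\le e^{-m}/(2K)\le g(Z)$, and optimality gives $R(Z)\le R(4mY_0)$. Lastly, \eqref{eq:stat} gives $\sigma_i(Z)^{p-1}\le\sqrt2R(Z)/m$, which is (b) after rescaling. \hfill$\square$

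\textbf{Lemma 3:} \textit{If $Y\in\mathbb R^{K\times K}$ has $m(Y)\ge1$ and rank at most $N$, then there is a $q$ with $2\le q\le\operatorname{rank}Y$ and}
\[(\sigma_1\cdots\sigma_q)^{1/q}\ge a_NK^{\beta_q},\]
\textit{where $a_N>0$ depends only on $N$.}

\textbf{Proof:} For $K\le4$, take $q=2$ and use \eqref{eq:s2}. Let $K\ge5$, and write the thin singular value decomposition as $Y_{jc}=\sum_i\sigma_iu_{ji}v_{ci}$. At least half of the classes, and so at least three, satisfy $\sum_i(u_{ci}^2+v_{ci}^2)\le4N/K$. Keep only these classes.

Let $q$ be the number of singular values that are at least $K/(16N)$. Discarding the others changes each retained entry by at most $1/4$, and leaves margins of at least $1/2$. In particular $q\ge2$. Define vectors in $\mathbb R^q$, and numbers $s_i\ge1$, by
\[
w_c=\sqrt{K/(4N)}\,(u_{ci})_{i\le q},\qquad h_c=4\sqrt{4N/K}\,(\sigma_iv_{ci})_{i\le q},\qquad s_i=16N\sigma_i/K.
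\]
Then $\|w_c\|\le1$, $|(h_c)_i|\le s_i$, and $\langle w_c-w_j,h_c\rangle\ge2$ for $j\ne c$. It follows that $\|h_c\|\ge1$.

For $b\in\{1,2,4,\dots\}$, let $K_b$ be the number of retained classes with $b\le\|h_c\|<2b$. Put $t_i=\min\{s_i,2b\}\ge1$ and $A=\operatorname{diag}(\sqrt{t_i})$. To each of these classes attach the segment
\[\{Aw_c+\tau A^{-1}h_c:\ 1\le\tau\le2\}.\]
It has length at least $\sqrt{b/2}$, and lies in the box $|x_i|\le3\sqrt{t_i}$. Since $\|y+y'\|^2\ge4\langle y,y'\rangle$, points $x,x'$ on the segments of distinct classes $c,j$ satisfy
\[\|x-x'\|^2\ge4\langle w_c-w_j,\tau h_c-\tau'h_j\rangle\ge16.\]
The cylinders of radius one around the segments are therefore disjoint, and they lie in the box $|x_i|\le4\sqrt{t_i}$. Let $\bar s=(s_1\cdots s_q)^{1/q}$. Comparing volumes,
\[K_b=O_q\Big(b^{-1/2}\prod_i\sqrt{t_i}\Big)=O_q\big(b^{-1/2}\min\{\bar s,2b\}^{q/2}\big).\]
As $q\ge2$, these bounds decay geometrically on both sides of $2b=\bar s$. Summing gives $K/2=O_q(\bar s^{(q-1)/2})$, which is the claim. \hfill$\square$

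We now prove the theorem. Take $C_r\ge4$, so that $p\le1/2$. Let $Y$ be as in Lemma 2, with rank $k$. Since $p\log K\le2/\ell_r$,
\[R(Y)\le r(A_rK^{\beta_r})^p\le B:=rA_re^{2\beta_r/\ell_r}.\]
By Lemma 2(b), each nonzero singular value is at least $1/(2B^2)$, and so contributes at least $1/(\sqrt2B)$ to $R(Y)$. Thus $k\le\sqrt2B^2$. Lemma 3 and the AM--GM inequality now give an integer $q\in[2,k]$ with
\begin{equation}\label{eq:sandwich}
q(aK^{\beta_q})^p+(k-q)a^p\le R(Y)\le r(A_rK^{\beta_r})^p,
\end{equation}
where $a\in(0,1)$ depends on $r$ but not on $C_r$.

Let $J_j=\log j+p\beta_j\log K$ for $j\ge2$. Then
\[J_{j+1}-J_j=\frac p2\log\Big(1+\frac1j\Big)\,\big(L+1-\ell_j\log K\big).\]
Since $\ell_j$ is decreasing, the hypothesis on $L$ gives $J_j-J_r\ge\frac p2C_r\log(1+1/r)$ for all $j\ne r$. On the other hand, \eqref{eq:sandwich} gives $J_q-J_r\le p\log(A_r/a)$. For large $C_r$ this forces $q=r$. Using \eqref{eq:sandwich} again, and $p\le2/C_r$,
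\[0\le k-r\le B\big((A_r/a)^{2/C_r}-1\big)<1\]
once $C_r$ is large enough. Hence $k=r$. \hfill$\square$

\subsection{Proof of Theorem 2}

From here on, class indices are read modulo $K$. The proof has two parts, one for the classifier vectors and one for the features.

\textbf{The classifier vectors.} Given a $K\times3$ matrix with rows $x_c$, write $[i,j,k]=\det(x_i,x_j,x_k)$. Let $\mathcal G$ be the set of column spaces of such matrices with $[i,j,k]>0$ for all $i<j<k$. It is open in the Grassmannian of $3$-planes in $\mathbb R^K$. Put
\[T_c=[c-1,c,c+1],\qquad Q_c=T_c+[c-1,c+1,c+2],\]
\[
\Psi_0=\frac12\log\sum_{i<j<k}[i,j,k]^2-\frac1K\sum_c\log T_c,\qquad
\Psi_1=\frac1K\sum_c\log\frac{Q_c}{T_c}.
\]
Both $\Psi_0$ and $\Psi_1$ depend only on the column space $V\in\mathcal G$. Let $V^*\in\mathcal G$ be given by the rows $(1,\cos c\theta,\sin c\theta)$.

Every $V\in\mathcal G$ has a unique basis with $x_1=(0,0,1)$, $x_2=(0,-1,0)$ and $x_3=(1,0,0)$. For $j\ge4$, write
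\[x_j=a_j\Big(1,\ \sum_{u=4}^jb_u,\ \sum_{u=4}^jb_u\sum_{s=4}^uf_s\Big),\]
and set $a_2=a_3=b_3=1$. Expanding determinants, for increasing indices $i,j,k\ge3$ we get
\begin{align*}
[1,2,j]&=a_j, & [2,i,j]&=a_ia_j\sum_{i<u\le j}b_u\sum_{s=4}^uf_s,\\
[1,i,j]&=a_ia_j\sum_{i<u\le j}b_u, & [i,j,k]&=a_ia_ja_k\sum_{i<u\le j<v\le k}b_ub_v\sum_{u<s\le v}f_s.
\end{align*}
In particular, for $j\ge4$,
\begin{equation}\label{eq:inverse}
[1,2,j]=a_j,\qquad[1,j-1,j]=a_{j-1}a_jb_j,\qquad T_{j-1}=a_{j-2}a_{j-1}a_jb_{j-1}b_jf_j.
\end{equation}
So $\mathcal G$ corresponds exactly to positive parameters, and $\xi=(\log a_j,\log b_j,\log f_j)_{j\ge4}\in\mathbb R^{3(K-3)}$ is a global chart. Each bracket with increasing indices is a polynomial in the parameters with nonnegative coefficients and degree at most six. Each $T_c$ is a monomial, including $T_K=[1,K-1,K]$ and $T_1=[1,2,K]$. Let $\xi^*$ correspond to $V^*$, and put $\rho(V)=\|\xi-\xi^*\|_\infty$. For $K=3$, the set $\mathcal G$ is a point and $\rho=0$.

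\textbf{Lemma 4:} \textit{There is an absolute constant $\kappa>0$ such that, for all $V\in\mathcal G$,}
\[\Psi_1(V)\ge\Psi_1(V^*),\qquad\Psi_0(V)\ge\Psi_0(V^*)+\kappa K^{-9}\min\{1,\rho(V)^2\}.\]

\textbf{Proof:} The logarithm of a nonzero polynomial with nonnegative coefficients is convex in $\xi$, and $\log T_c$ is linear. So $\Psi_0$ and $\Psi_1$ are convex in $\xi$.

The cyclic shift of the coordinates of $\mathbb R^K$ preserves $\mathcal G$, $\Psi_0$, $\Psi_1$ and $V^*$. It acts by conjugation on the tangent space $\operatorname{Hom}(V^*,(V^*)^\perp)$. The shift has distinct complex eigenvalues, so its restrictions to $V^*$ and $(V^*)^\perp$ have no eigenvalue in common. Hence no nonzero tangent vector is fixed, and every tangent vector averages to zero over the cyclic group. The differentials of $\Psi_0$ and $\Psi_1$ at $V^*$ are invariant, so they vanish. By convexity, $V^*$ minimizes both functions.

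For the quantitative bound, choose a random monomial of $\sum[i,j,k]^2$, with probability proportional to its contribution at $\xi^*$. Let $\nu$ be its exponent vector, and let $X=\langle\nu-\mathbb E\nu,\xi-\xi^*\rangle$. Since the gradient of $\Psi_0$ vanishes at $\xi^*$,
\[\Psi_0(V)-\Psi_0(V^*)=\tfrac12\log\mathbb Ee^X=\tfrac12\log\big(1+\mathbb E(e^X-1-X)\big).\]
For the rows $(1,\cos c\theta,\sin c\theta)$, each bracket is half a product of three chord lengths, and lies in $[32K^{-3},4]$. So the square of $[1,2,3]=1$, and the square of each bracket in \eqref{eq:inverse}, has probability at least $K^{-9}$. By \eqref{eq:inverse}, each coordinate of $\xi-\xi^*$ is a linear combination of the values of $X$ at these monomials, with coefficients whose absolute sum is bounded by an absolute constant. Thus one of these values has $|X|\ge\kappa'\rho$, with $\kappa'>0$ absolute. Now use $e^x-1-x\ge\frac13\min\{x^2,|x|\}$. \hfill$\square$

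\textbf{The features.} Let $Y$ be centered, with rank at most two and $m(Y)>0$. Its rank is two by \eqref{eq:s2}. Write $Y_{jc}=\langle w_j,h_c\rangle$ with $w_j,h_c\in\mathbb R^2$ and $\sum_jw_j=0$. Each $w_c$ is the unique maximizer of $\langle\cdot,h_c\rangle$ among the $w_j$. So these points are the vertices of a convex $K$-gon, and we relabel them counterclockwise. The rows $x_c=(1,w_c)$ then define a point $V(Y)\in\mathcal G$, namely the span of $1_K$ and the columns of $Y$. Brackets now refer to these rows.

Let $e_c=w_{c+1}-w_c$, and let $\phi_c$ be the interior angle at $w_c$. Then
\[T_c=\det(e_{c-1},e_c)=\|e_{c-1}\|\|e_c\|\sin\phi_c,\qquad Q_c=\det(e_{c-1}+e_c,\,e_c+e_{c+1}).\]
Put $D_w=\det(\sum_cw_cw_c^T)^{1/2}$ and $D_h=\det(\sum_ch_ch_c^T)^{1/2}$. By the Cauchy--Binet formula,
\begin{equation}\label{eq:CB}
\sigma_1\sigma_2=D_wD_h,\qquad KD_w^2=\sum_{i<j<k}[i,j,k]^2.
\end{equation}
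The \emph{neighbor margins} of $h_c$ are $m_c^\pm=\langle w_c-w_{c\pm1},h_c\rangle$. They determine $h_c$: it is the clockwise rotation by $\pi/2$ of
\begin{equation}\label{eq:h}
(m_c^+e_{c-1}+m_c^-e_c)/T_c .
\end{equation}
The vectors $w_c-w_{c\pm1}$ meet at angle $\phi_c$, and $\cos\alpha\cos(\phi_c-\alpha)\le\cos^2(\phi_c/2)$ for all $\alpha$. Hence
\begin{equation}\label{eq:cot}
m_c^+m_c^-\le\tfrac12T_c\|h_c\|^2\cot(\phi_c/2).
\end{equation}

\textbf{Lemma 5:} \textit{If all $m_c^\pm\ge1$, then}
\[D_h\ge\frac K{2\sin\theta}\Big(\prod_c\frac{Q_c}{T_cT_{c+1}}\Big)^{1/K},\]
\textit{and equality requires all $m_c^\pm=1$.}

\textbf{Proof:} Replacing $(w_c,h_c)$ by $(A^{-T}w_c,Ah_c)$, with $\det A=1$, changes nothing in the statement. So we may assume $\sum_ch_ch_c^T=D_hI$, and then $\sum_c\|h_c\|^2=2D_h$.

If $K=3$, all $T_c$ and $Q_c$ equal one number $T$. By \eqref{eq:cot} and convexity of the tangent,
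\[2D_h\ge\frac2T\sum_cm_c^+m_c^-\tan(\phi_c/2)\ge\frac{2\sqrt3}T.\]
This is the claim, including the condition for equality.

Let $K\ge4$. Let $y_c$ be the shortest vector whose two neighbor margins at $w_c$ are at least $1$, and write these margins as $1+s_c^\pm$. Then $\|y_c\|\le\|h_c\|$, with equality only if $y_c=h_c$. Also, at least one of $s_c^+,s_c^-$ is zero. Define
\[\chi_c=\frac{Q_c}{T_cT_{c+1}\|y_c\|\|y_{c+1}\|}.\]
By the AM--GM inequality for the numbers $\|y_c\|^2$, it suffices to prove that
\begin{equation}\label{eq:chi}
\prod_c\chi_c\le\sin^K\theta,\quad\text{with strict inequality if some }s_c^\pm>0.
\end{equation}

Each $y_c$ lies in the interior of the normal cone of the polygon at $w_c$. So the counterclockwise angles $\vartheta_c$ from $y_c$ to $y_{c+1}$ sum to $2\pi$. By concavity of $\log\sin$, any $K$ angles in $(0,\pi)$ that sum to $2\pi$ have product of sines at most $\sin^K\theta$. We call this the \emph{sine bound}. Expanding with \eqref{eq:h},
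\begin{align*}
T_cT_{c+1}\det(y_c,y_{c+1})={}&Q_c+s_{c+1}^+(1+s_c^+)T_c+s_c^-(1+s_{c+1}^-)T_{c+1}\\
&+s_c^+[c-1,c,c+2]+s_{c+1}^-[c-1,c+1,c+2]+s_c^+s_{c+1}^-\det(e_{c-1},e_{c+1}).
\end{align*}
Only the last term can be negative. Call the edge $e_c$ \emph{exceptional} if $s_c^+s_{c+1}^->0$. For every other edge, we conclude that $\vartheta_c\in(0,\pi)$ and $\chi_c\le\sin\vartheta_c$. The inequality is strict if any of $s_c^\pm,s_{c+1}^\pm$ is positive. If no edge is exceptional, the sine bound gives \eqref{eq:chi}.

Suppose that $e_0$ is exceptional. The $\chi_c$ do not change when the polygon is scaled, so take $\|e_0\|=1$. Write $u=\|e_{-1}\|$ and $v=\|e_1\|$. Only one constraint is active for each of $y_0$ and $y_1$, so
\[y_0=e_{-1}/u^2,\qquad y_1=-e_1/v^2.\]
The conditions $s_0^+,s_1^->0$ become $u<\cos\phi_0$ and $v<\cos\phi_1$. Thus an exceptional edge has acute angles at both ends. Two exceptional edges cannot share a vertex, and a convex polygon has at most three acute angles. So $e_0$ is the only exceptional edge.

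Put $\omega=\phi_0+\phi_1\in(0,\pi)$. Then $\vartheta_0=\pi-\omega$, $T_0=u\sin\phi_0$, $T_1=v\sin\phi_1$ and $Q_0=T_0+T_1-uv\sin\omega$. Substituting,
\begin{equation}\label{eq:exc}
\chi_0\sin\omega=1-\Big(1-\frac{u\sin\omega}{\sin\phi_1}\Big)\Big(1-\frac{v\sin\omega}{\sin\phi_0}\Big).
\end{equation}
The two factors in parentheses equal $[-1,1,2]/T_1$ and $[-1,0,2]/T_0$, and are positive because $K\ge4$.

\emph{Case $\omega\ge\pi/2$.} Since $u<\cos\phi_0$ and $v<\cos\phi_1$, the two factors exceed the nonnegative numbers $-\cos\omega\sin\phi_0/\sin\phi_1$ and $-\cos\omega\sin\phi_1/\sin\phi_0$. Their product therefore exceeds $\cos^2\omega$. So $\chi_0<\sin\omega=\sin\vartheta_0$, and the sine bound gives \eqref{eq:chi} strictly.

\emph{Case $\omega<\pi/2$.} By \eqref{eq:exc}, $\chi_0<1/\sin\omega$. The margin constraints give $\langle e_{-1},y_{-1}\rangle<0$ and $\langle e_1,y_2\rangle>0$, so $\vartheta_{-1},\vartheta_1>\pi/2$. The remaining angles $\vartheta_2,\dots,\vartheta_{K-2}$ then sum to less than $\omega$. Using $\chi_{\pm1}\le1$ and concavity of $\log\sin$,
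\[
\prod_c\chi_c<\frac{\sin^{K-3}\big(\omega/(K-3)\big)}{\sin\omega}\le\sin^{K-3}\frac{\pi}{2(K-3)}\le\sin^K\theta .
\]
The second inequality holds because the fraction has logarithmic derivative $\cot(\omega/(K-3))-\cot\omega\ge0$. The third is the sine bound for three right angles and $K-3$ angles equal to $\pi/(2(K-3))$. \hfill$\square$

We now combine the two parts. If $m(Y)\ge1$, then \eqref{eq:CB} and Lemma 5 give
\[\sigma_1\sigma_2\ge\frac{\sqrt K}{2\sin\theta}\exp\big(\Psi_0(V)+\Psi_1(V)\big),\qquad V=V(Y).\]
For $Y^*$ this is an equality. Indeed, with the $h_c$ equally spaced on a circle, $D_h=\frac K2\|h_c\|^2$ and $Q_c/(T_cT_{c+1})=\det(h_c,h_{c+1})=\|h_c\|^2\sin\theta$. Lemma 4 therefore yields
\begin{equation}\label{eq:stable}
\log\frac{\sigma_1\sigma_2}{\sigma_*^2}\ge\kappa K^{-9}\min\{1,\rho(V)^2\}\ge0.
\end{equation}
If $\sigma_1\sigma_2=\sigma_*^2$, then $V=V^*$ and all $m_c^\pm=1$. By \eqref{eq:h}, a column in $V^*\cap1_K^\perp$ is determined by its two neighbor margins. Hence $Y=Y^*$ in the chosen labeling. \hfill$\square$

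\subsection{Proof of Theorem 3}

The following lemma will control the margins between classes that are not neighbors.

\textbf{Lemma 6:} \textit{Let $Y=Y^*+\Delta$ have rank two and $\sigma_1\sigma_2=\sigma_*^2$. For every symmetric positive semi-definite circulant matrix $\Lambda$,}
\[\langle\Lambda,\Delta\rangle\le4\|\Lambda\|_{\op}\|\Delta\|_F^2.\]

\textbf{Proof:} Since $\Delta$ has rank at most four, its nuclear norm is at most $2\|\Delta\|_F$. This settles the case $\|\Delta\|_F\ge1/2$.

Otherwise, write matrices in blocks with respect to the range of $Y^*$ and its orthogonal complement. The matrix $\Lambda$ is block diagonal, and its first block is a nonnegative multiple of $I_2$. As $\sigma_*\ge1$, the block $Y_{11}=\sigma_*I_2+\Delta_{11}$ has $\|Y_{11}^{-1}\|_{\op}\le2$. Since $Y$ has rank two, $\Delta_{22}=\Delta_{21}Y_{11}^{-1}\Delta_{12}$, which has nuclear norm at most $\|\Delta\|_F^2$. Also, $\det Y_{11}\le\sigma_1\sigma_2=\sigma_*^2$ gives
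\[\sigma_*\tr\Delta_{11}\le-\det\Delta_{11}\le\tfrac12\|\Delta\|_F^2.\]
Adding the contributions of the two diagonal blocks proves the lemma. \hfill$\square$

Suppose that Theorem 3 is false. Then there is a sequence of pairs $(K,Z)$, with $Z$ centered and of rank at most two, such that $-\log g(Z)/\log K\to\infty$ and $g(Z)\le g(tY^*)$, but $Z$ is not a relabeling of $tY^*$. After passing to a subsequence, either $K\to\infty$ or $K$ is fixed. The statements below hold far enough along the sequence. The constants $\kappa_i>0$, and those implied by $O(\cdot)$, do not change along it.

By \eqref{eq:gm}, $m(Z)/\log K\to\infty$. By Theorem 2, $t\ge m(Z)$, so $t/\log K\to\infty$. Put $Y=Z/t$. From $e^{-m(Z)}/(2K)\le g(Z)\le Ke^{-t}$ and \eqref{eq:s2} we obtain
\begin{equation}\label{eq:apriori}
m(Y)\to1,\qquad\sigma_1(Y)\sigma_2(Y)=\sigma_*^2,\qquad\sigma_2(Y)\ge\tfrac12,\qquad\sigma_1(Y)\le K^6.
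\end{equation}
Label the classes so that $V=V(Y)\in\mathcal G$. If $K$ is fixed, then by \eqref{eq:apriori} and Theorem 2 a subsequence converges to a relabeling of $Y^*$. In that case we pass to this subsequence and choose the labels so that $Y\to Y^*$; then $V\in\mathcal G$ because $\mathcal G$ is open.

Write the neighbor margins of $Y$ as $m_c^\pm=1+\delta_c^\pm$, and set
\[
\Delta=Y-Y^*\ne0,\qquad\zeta=\min\{1,\rho(V)+\|\delta\|_\infty\},\qquad E=\frac2t\sum_{c,\pm}\big(e^{-t\delta_c^\pm/2}-1\big).
\]

\textbf{Step 1: $E\ge\kappa_1K^{-9}\zeta^2$.}

\emph{Case $K\to\infty$.} Choose the factorization of $Y$ with $\sum_ch_ch_c^T=I$. Then $\sum_cw_cw_c^T$ has eigenvalues $\sigma_1^2,\sigma_2^2$, so $\|w_c\|\le\sigma_1$ and $D_w=\sigma_*^2$. Let $y$ be a unit vector perpendicular to the bisector of the angle at $w_c$. Since the $w_j$ have mean zero,
\[\sigma_2^2\le\sum_j\langle w_j-w_c,y\rangle^2\le4K\sigma_1^2\sin^2(\phi_c/2).\]
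So the angles $\psi_c=(\pi-\phi_c)/2$, which sum to $\pi$, satisfy $\tan\psi_c\le2\sqrt K\sigma_1/\sigma_2\le K^8$.

Consider the tangent line to $\log\tan$ at $\pi/K$. By concavity it lies above $\log\tan$ on $(0,\pi/4]$. Its slope is at least $K/\pi$, so on $[\pi/4,\pi/2)$ its value is at least $K/4-1-\log(K/\pi)$. This exceeds $8\log K$ for large $K$. The line therefore lies above $\log\tan$ at every $\psi_c$, and $\prod_c\tan\psi_c\le\tan^K(\pi/K)$.

Now multiply \eqref{eq:cot} over $c$, and apply AM--GM with $\sum_c\|h_c\|^2=2$. With \eqref{eq:CB}, this gives
\[
\frac1K\sum_{c,\pm}\log m_c^\pm\le\frac1K\sum_c\log T_c+\log\frac{\tan(\pi/K)}K=\log\frac{\sigma_*^2\tan(\pi/K)}{\sqrt K}-\Psi_0(V).
\]
For $Y^*$ every step is an equality and the left side is zero. Hence
\begin{equation}\label{eq:GM}
-\sum_{c,\pm}\log(1+\delta_c^\pm)\ge K\big(\Psi_0(V)-\Psi_0(V^*)\big).
\end{equation}
For $t\ge4$ and $x\ge-1/2$, we have
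\[
\frac2t\big(e^{-tx/2}-1\big)+\log(1+x)\ge\frac12\big(e^{-2x}-1\big)+\log(1+x)\ge\kappa_2\min\{1,x^2\}.
\]
The first inequality follows from convexity of $s\mapsto e^{-sx}$. For the second, the middle expression is $x^2/2+O(x^3)$ near zero, and its derivative $(1+x)^{-1}-e^{-2x}$ has the sign of $x$. Summing over $x=\delta_c^\pm$, and using \eqref{eq:GM} and Lemma 4, proves Step 1 in this case.

\emph{Case $K$ fixed.} Here $\rho=\rho(V)\to0$ and $\delta\to0$. The subspaces in $\mathcal G$ that contain $1_K$ form a smooth submanifold. For such a subspace $V'$, and $\delta'\in\mathbb R^{2K}$, there is a unique matrix with columns in $V'\cap1_K^\perp$ and neighbor margins $1+\delta'$. Let $\Phi(V',\delta')$ be its value of $\log(\sigma_1\sigma_2/\sigma_*^2)$. By \eqref{eq:CB} and \eqref{eq:h}, $\Phi$ is smooth near $(V^*,0)$.

By dihedral symmetry, the $2K$ partial derivatives of $\Phi$ in $\delta'$ agree at $(V^*,0)$. They sum to $2$, since $\Phi(V^*,s1_{2K})=2\log(1+s)$. Taylor's theorem gives
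\[0=\Phi(V,\delta)=\Phi(V,0)+\frac1K\sum_{c,\pm}\delta_c^\pm+O\big(\rho\|\delta\|+\|\delta\|^2\big).\]
For $V$ near $V^*$, the matrix defining $\Phi(V,0)$ has margin $1$, because the other margins of $Y^*$ exceed $1$. So $\Phi(V,0)\ge\kappa K^{-9}\rho^2$ by \eqref{eq:stable}. It follows that $-\sum\delta_c^\pm\ge\kappa_3\rho^2-O(\|\delta\|^2)$. On the other hand, $e^x-1-x\ge\frac13\min\{x^2,|x|\}$ gives
\[E+\sum_{c,\pm}\delta_c^\pm\ge\frac16\sum_{c,\pm}\min\big\{t(\delta_c^\pm)^2,|\delta_c^\pm|\big\}.\]
Since $t\to\infty$ and $\delta\to0$, the right side is eventually at least any fixed multiple of $\|\delta\|^2$. Thus $E\ge\kappa_3\rho^2+\|\delta\|^2$, which completes Step 1.

\textbf{Step 2: $\|\Delta\|_F=O(K^6\zeta)$.} If $\zeta\ge1/2$, this follows from \eqref{eq:apriori}. Otherwise, expand $w_c-w_j$ in the basis $w_c-w_{c\pm1}$ to obtain
\[m_{jc}=\frac{[c,c+1,j]\,m_c^-+[c-1,c,j]\,m_c^+}{T_c}.\]
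In the chart, each bracket here is a polynomial of degree at most six with nonnegative coefficients. So $m_{jc}$ is within a factor $e^{\pm12\zeta}$ of the corresponding margin of $Y^*$, which is at most $K^2$. Since $Y$ is centered, $Y_{jc}=\frac1K\sum_im_{ic}-m_{jc}$, and likewise for $Y^*$. Hence $\|\Delta\|_F=O(K^3\zeta)$.

\textbf{Step 3: Comparing the losses.} The loss of class $c$ under $Z=tY$ is
\[
\log\Big((\tfrac12+\eta_+^2)+(\tfrac12+\eta_-^2)+\sum_{j=2}^{K-2}e^{-tm_{c+j,c}}\Big),\qquad\eta_\pm=e^{-tm_c^\pm/2}.
\]
The function $\frac12+\eta^2$ is log-convex where $\eta^2\le\frac12$, and sums of log-convex functions are log-convex. So the loss is jointly convex in $\eta_+,\eta_-$ and the remaining margins, on the convex region $\eta_\pm^2\le\frac12$. This region contains the values for both $tY$ and $tY^*$.

Let $\alpha_j=(1-\cos j\theta)/(1-\cos\theta)$ be the margins of $Y^*$. We bound the loss of each class below by its tangent plane at $tY^*$ and sum over $c$:
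\[
g(Z)-g(tY^*)\ge\frac{te^{-t}}{K\sum_{j=0}^{K-1}e^{-t\alpha_j}}\big(E-\langle\Lambda,\Delta\rangle\big),\qquad
\langle\Lambda,\Delta\rangle=\sum_c\sum_{j=2}^{K-2}e^{-t(\alpha_j-1)}(\Delta_{cc}-\Delta_{c+j,c}).
\]
Here $\Lambda$ is the Laplacian of a weighted circulant graph, and is zero if $K=3$. For $2\le j\le K-2$ we have $\alpha_j\ge4\cos^2(\pi/K)\ge2$, so $\|\Lambda\|_{\op}\le2Ke^{-t}$. Steps 1 and 2 and Lemma 6 give
\[E-\langle\Lambda,\Delta\rangle\ge\big(\kappa_4K^{-21}-8Ke^{-t}\big)\|\Delta\|_F^2.\]
This is eventually positive, because $t/\log K\to\infty$. That contradicts $g(Z)\le g(tY^*)$. \hfill$\square$

\subsection{Proof of Theorem 4}

\textbf{Proof of (i).} Take $C_0\ge\max\{5,C_2\}$, and let $Z$ be optimal. By Lemma 1 and Theorem 1, $Z$ is centered and has rank two. With $t=\sqrt{\sigma_1\sigma_2}/\sigma_*$,
\begin{equation}\label{eq:amgm}
R(Z)\ge2(\sigma_1\sigma_2)^{p/2}=R(tY^*).
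\end{equation}
For \eqref{eq:mm}, the matrix $Y^*$ is feasible, so \eqref{eq:amgm} gives $t\le1$. By Theorem 2, $t=1$ and $Z$ is a relabeling of $Y^*$. For \eqref{eq:ufm}, the bound \eqref{eq:small} gives $g(Z)\le K^{-C_1}$ for all $K\ge3$, once $C_0$ is large enough. Optimality and \eqref{eq:amgm} give $g(Z)\le g(tY^*)$. By Theorem 3, $Z$ is a relabeling of $tY^*$. In both problems, all relabelings are then optimal by symmetry.

We check that $t$ is unique for \eqref{eq:ufm}. Since $g(Z)\le K^{-5}$, \eqref{eq:gm} gives $t\ge3\log K$. Let $\alpha$ take the value $\alpha_j$ with probability proportional to $e^{-t\alpha_j}$, for $0\le j<K$. Stationarity of $F(tY^*)$ in $t$ reads $t^{1-p}\,\mathbb E\alpha=2\mu p\sigma_*^p$. For $t\ge3\log K$ we have $\mathbb P(\alpha=0)\ge\frac12$, and $\alpha\ge1$ otherwise. By Cauchy--Schwarz, $\operatorname{Var}\alpha\ge\frac12\mathbb E\alpha^2\ge\frac12\mathbb E\alpha$. Hence
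\[\frac{d}{dt}\log\big(t^{1-p}\,\mathbb E\alpha\big)=\frac{1-p}t-\frac{\operatorname{Var}\alpha}{\mathbb E\alpha}<0,\]
and there is at most one stationary point in this range.

Finally, $\tilde Z^T\tilde Z$ is a multiple of a projector. By Lemma 1, $H_l^TH_l$ is a positive multiple of $Z\otimes1_n1_n^T$. This is the Gram matrix of a regular $K$-gon centered at the origin, with each vertex repeated $n$ times.

\textbf{Proof of (ii).} Suppose that an optimal $Z$ has rank at most two, and let $Y=Z/m(Z)$. Theorem 2, and Lemma 2(a) with $q=3$, give
\[2\Big(\frac{K^3}{4\pi^2}\Big)^p\le2\sigma_*^p\le R(Y)\le3(A_3K^2)^p.\]
So $L+1\ge\ell_2\log K-\ell_2\log(4\pi^2A_3)$. It suffices to take $C_0>\ell_2\log(4\pi^2A_3)$. \hfill$\square$

\subsection{Proof of Theorem 5}

Let $G_k$ be the infimum of $g$ over matrices of rank at most $k$. Then $G_0=\log K$, and scaling $Y^*$ shows that $G_k=0$ for $k\ge2$. We claim that $G_1=\gamma_K$.

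Let $Z=wh^T$, and relabel so that $w_1\ge\dots\ge w_K$. Depending on the sign of $h_c$, at least $c$ or at least $K+1-c$ entries of column $c$ are as large as $Z_{cc}$. So
\[g(Z)\ge\frac1K\sum_c\log\min\{c,K+1-c\}=\gamma_K.\]
For the converse, put $w_c=1-\eta^{2(K-c)}$ and $h_c=\eta^{1-2(K-c)}$ for $c\le\lceil K/2\rceil$. Put $(w_{K+1-c},h_{K+1-c})=-(w_c,h_c)$ for $c\le\lfloor K/2\rfloor$. As $\eta\downarrow0$, for $c\le\lceil K/2\rceil$ the margin $m_{jc}$ tends to $0$ if $j\le c$, and to $+\infty$ if $j>c$. The other classes behave symmetrically. Thus $g\to\gamma_K$, which proves the claim.

Since $n$ is fixed, $\mu\to\mu_\infty$. If $\mu_\infty=0$, Theorem 4 applies. Otherwise $\mu$ is bounded away from zero, and by \eqref{eq:stat} every nonzero singular value of an optimal $Z$ satisfies
\[\sigma^p\ge(\mu p/\sqrt2)^{p/(1-p)}\ge1-o(1).\]
So $F(Z)\ge g(Z)+(1-o(1))\,\mu\operatorname{rank}Z$. If $\mu_\infty=\infty$, comparison with $F(0)=\log K$ gives $Z=0$ for large $L$.

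Now let $0<\mu_\infty<\infty$. Every fixed $Z'$ has $F(Z')\to g(Z')+\mu_\infty\operatorname{rank}Z'$. Hence optimal matrices satisfy
\[g(Z)+\mu_\infty\operatorname{rank}Z\le\min_{k\ge0}\,(G_k+k\mu_\infty)+o(1).\]
In cases (i), (ii) and (iii), the minimum is attained only at $k=2$, $k=1$ and $k=0$ respectively. So $Z$ has this rank for large $L$, and $g(Z)\to G_k$. In case (i) this means $g(Z)\to0$. Theorem 3 and \eqref{eq:amgm} then show that $Z$ is a positive multiple of a relabeling of $Y^*$.

The interval in (ii) is nonempty exactly when $\tau_K=(\lfloor K/2\rfloor!\,\lceil K/2\rceil!)^2/K^K$ is less than $1$. This holds by direct evaluation for $3\le K\le10$. For $K\ge10$ we have $\tau_{K+1}/\tau_K\ge(K+1)/(4e)>1$. Since $\tau_{19}\approx0.88$ and $\tau_{20}\approx1.65$, the interval is nonempty precisely for $K\le19$. \hfill$\square$

\end{document}
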